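# A note on the exact cost of conditional PAC-efficient reasoning in large language models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much expert computation a distribution-free, per-prompt PAC guarantee requires when the expert samples reasoning traces of random length and only expert tokens are charged. For non-atomic prompt distributions and infinitely many well-separated answers, every conditionally PAC-efficient algorithm must spend, in expectation and at almost every prompt, at least what the expert spends on the shortest $1-\alpha$ fraction of its traces. With access to next-token probabilities, this bound is exact. An algorithm that is valid at every prompt and every calibration size approaches it on average as the calibration set grows, provided that the mean trace length is finite. The known impossibility theorem corresponds to constant length. Otherwise the optimal saving exceeds the fraction $\alpha$, and it can be arbitrarily close to the whole cost. When only the lengths $T$ and the answers of independent, interruptible runs are visible, the optimal saving under the same assumptions is $\mathbb E[T\min\{1,\alpha T/\mathbb ET\}]$, up to universal constants.

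## 1 Introduction

Reasoning models obtain their accuracy from long chains of thought, which are expensive to generate. PAC reasoning (Zeng et al., 2025) lowers this cost by sending some prompts to a fast model while controlling the loss relative to an expert. Related methods stop the chain of thought early at a calibrated risk level (Wang et al., 2026; Xie et al., 2026). These guarantees average over prompts. Speculative decoding (Leviathan et al., 2023) is exact at each prompt, but it evaluates the expert at every position.

Zeng (2025) asked whether a router can save computation while controlling the risk at each prompt. Following the impossibility results for conditional prediction (Vovk, 2012; Barber et al., 2021), that note showed that such a router must call the expert with probability at least $1-\alpha$. It concluded that conditional guarantees leave essentially no efficiency gain. Subsequent work therefore turned to guarantees for groups of prompts (Huang et al., 2026).

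The probability of calling the expert, however, does not determine the cost. An expert that samples its reasoning produces traces of different lengths on the same prompt, and an algorithm can try to place its error budget on the longest ones. The difficulty is that calibration cannot certify which lengths are unusual at a new prompt. A threshold learned from other prompts may cut off every trace at this one.

In this note, we overcome this difficulty and find the optimal cost in two access models.

- With next-token probabilities, the optimal cost is exactly a trimmed mean of the trace length (Theorem 3). The lower bound covers token-level routing, early exit, restarts and tree search.
- With hidden reasoning, the optimal saving is a truncated second moment of the length divided by its mean, up to universal constants (Theorem 7).
- With hidden reasoning and no calibration, the trimmed mean at level $(1-\gamma)\alpha$ is attainable up to a factor that depends only on $\gamma$ (Theorem 9).

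The lower bounds assume a non-atomic prompt distribution and infinitely many separated answers. The algorithms are valid without either assumption. Computation outside the expert is not charged.

Several ingredients have precedents. Spending a failure probability on the costliest paths through a martingale is the idea of quantile hedging (Föllmer and Leukert, 1999). Reweighting tokens by a prediction of the future is used in controlled generation (Yang and Klein, 2021). Coupling a latent variable to a text without changing its law is used in steganography (Schroeder de Witt et al., 2023). Our use of auxiliary runs is related to sequential Monte Carlo tests (Besag and Clifford, 1991) and to runtime capping (Weisz et al., 2019). Restarts (Luby et al., 1993) and the selection of short chains (Hassid et al., 2025) also exploit random lengths, but do not aim to preserve the law of the answer.

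## 2 Preliminaries

### 2.1 A reasoning system

Let $\mathcal X$ be a separable metric space of prompts with distribution $P_X$. Let $\mathcal V$ be a finite vocabulary and $\mathcal Y$ a disjoint countable set of answers. An *expert* $p$ gives, measurably in $x$, a distribution $p_x(\cdot\mid v)$ on $\mathcal V\cup\mathcal Y$ for every prefix $v\in\mathcal V^*$. It samples symbols until it draws an answer, which we assume happens almost surely.

Write $Z$ for the trace, $T\ge1$ for its length, $Y$ for its answer, and $Z_t$ for its first $\min(t,T)$ symbols. At the prompt $x$, let
$$S_t=\mathbb P(T\ge t),\qquad \mu=\mathbb ET,\qquad Q(u)=\min\{t:\mathbb P(T\le t)\ge u\}.$$
We often omit $x$ from the notation.

An algorithm receives calibration prompts $X_1,\dots,X_n$, drawn independently from $P_X$, with unrestricted access to the expert at those prompts. On a new prompt $x$ it may use a fast model $\tilde f$, and it calls the expert in one of two ways.

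- **Open access.** A call returns $p_x(\cdot\mid v)$ for any chosen prefix $v$.
- **Closed access.** There are independent runs of the expert at $x$, which may be paused and resumed. A call advances one run by one token. It reveals only whether the run has finished and, if so, its answer.

Algorithms are measurable and may be randomized. They must halt almost surely for every expert and every calibration set. The output is $\hat Y(x)\in\mathcal Y$, and the *cost* $c(x)$ is the expected number of calls at $x$. Running the expert once costs $\mu(x)$.

### 2.2 PAC efficiency

Fix $\epsilon\ge0$, $\alpha\in(0,1)$ and a loss $\ell:\mathcal Y\times\mathcal Y\to[0,\infty)$ with $\ell(y,y)=0$.

**Definition 1** (Conditional PAC efficiency). An algorithm is $(\epsilon,\alpha)$-conditionally PAC efficient, or *valid*, if the following holds for every $P_X$, every expert and $P_X$-almost every $x$. The output $\hat Y(x)$, whose law includes the randomness of calibration, can be coupled with the expert's answer $Y$ so that
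$$\mathbb P\big(\ell(\hat Y(x),Y)>\epsilon\big)\le\alpha .$$

For deterministic experts this is the definition of Zeng (2025), with the quantifier over experts made explicit. Our algorithms satisfy the stronger bound $\mathbb P(\hat Y\ne Y)\le\alpha$ at every prompt and for every calibration set. Under any grading rule, they therefore lose at most $\alpha$ in accuracy at each prompt.

The *trivial router* returns $\tilde f(x)$ with probability $\alpha$ and otherwise runs the expert. It is valid and costs $(1-\alpha)\mu$. The following assumption is used only for lower bounds.

**Assumption 2.** The distribution $P_X$ is non-atomic. There are answers $y_1,y_2,\dots$ for which the sets $B_k=\{y:\ell(y,y_k)\le\epsilon\}$ are pairwise disjoint.

The second condition holds for the 0–1 loss when $\epsilon<1$ and $\mathcal Y$ is infinite.

## 3 The exact cost of conditional PAC efficiency

Define the trimmed mean
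$$V_\alpha(x)=\int_0^{1-\alpha}Q(u)\,du=\sum_{t\ge1}(S_t-\alpha)_+ .$$
The two expressions agree because $Q(u)=\sum_t\mathbf 1\{u>1-S_t\}$.

Our algorithm uses a *guide*, which is any bounded measurable score $h(x,v)$ of partial and complete traces. A good guide gives high scores to continuations that end soon. We convert the scores into weights that form a martingale under the actual expert, however inaccurate the guide is.

Fix $b\in(0,1)$ and set $G(\emptyset)=M(\emptyset)=b$. After one call at $v$, compute for each symbol $a$
$$G(va)=G(v)+h(va)-\sum_{a'}p(a'\mid v)h(va').$$
Let $U$ be $G$ clipped to $[0,1]$, and put $\bar U(v)=\sum_a p(a\mid v)U(va)$. Then set
$$M(va)=\begin{cases}U(va)\,\dfrac{M(v)}{\bar U(v)}&\text{if }\bar U(v)>M(v),\\[2mm] 1-\big(1-U(va)\big)\dfrac{1-M(v)}{1-\bar U(v)}&\text{if }\bar U(v)<M(v),\\[2mm] U(va)&\text{otherwise.}\end{cases}\tag{1}$$
A *steered trace* moves from $v$ to $va$ with probability $p(a\mid v)M(va)/M(v)$. It uses one call per token.

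The *steering algorithm* returns $\tilde f(x)$ with probability $\alpha$. Otherwise it returns the answer of a steered trace with $b=1-\alpha$.

**Theorem 3** (Exact cost). *Consider open access.*

*(a) Under Assumption 2, for every expert and every $n$, every valid algorithm has $c(x)\ge V_\alpha(x)$ for $P_X$-almost every $x$.*

*(b) The steering algorithm is valid for every guide, including a guide fitted to the calibration data. For each expert, some guide gives $c(x)=V_\alpha(x)$ at every $x$.*

*(c) There is one sequence of valid algorithms, indexed by $n$, whose costs satisfy $\mathbb E\,c_n(X)\to\mathbb E\,V_\alpha(X)$ for every $P_X$ and every expert with $\mathbb E\mu(X)<\infty$.*

**Remark 4.** For $T\equiv1$, part (a) gives the bound $1-\alpha$ of Zeng (2025). The steering algorithm also calls the expert with probability $1-\alpha$. Its optimal saving, however, is the share of tokens that lie in the longest $\alpha$ fraction of traces. This share exceeds $\alpha$ whenever $T$ is not constant. If $T=L$ with probability $\alpha$ and $T=1$ otherwise, it tends to one as $L\to\infty$. For approximately lognormal lengths with log-scale standard deviation one, it is about $26\%$ at $\alpha=0.05$.

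*Proof of Theorem 3.* (a) For integers $t,k\ge1$, let $p^{t,k}$ agree with $p$ except that it emits $y_k$ after every prefix of length $t-1$. This expert answers $y_k$ with probability at least $S_t$.

Calibrate the algorithm on $p$ and answer its test calls by $p^{t,k}$. By Lemma 10, for almost every $x$ and all $t,k$, its output lies in $B_k$ with probability at least $S_t-\alpha$.

Let $\rho_t$ be the probability under $p$ that the algorithm queries a prefix of length $t-1$. The executions under $p$ and $p^{t,k}$ agree until such a query is made. Hence
$$S_t-\alpha\le\rho_t+\mathbb P_p(\hat Y\in B_k).\tag{2}$$
The sets $B_k$ are disjoint, so the last term tends to zero as $k\to\infty$. Therefore $c(x)\ge\sum_t\rho_t\ge V_\alpha(x)$.

(b) Fix the calibration data and $x$. Draw $Z$ from the expert, and then draw a bit $\xi$ with $\mathbb P(\xi=1\mid Z)=M(Z)$. By Lemma 11(i), $\mathbb P(\xi=1)=b=1-\alpha$, and given $\xi=1$, $Z$ has the law of a steered trace. We may thus realize the output as $Y$ when $\xi=1$ and as $\tilde f(x)$ otherwise. This proves validity and gives
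$$c(x)=\mathbb E[T\,M(Z)].\tag{3}$$

Let $w^*$ equal one when $T<Q(b)$ and zero when $T>Q(b)$. Choose its value in $[0,1]$ at $T=Q(b)$ so that $\mathbb Ew^*=b$. Then $\mathbb E[Tw^*]=\int_0^bQ(u)\,du$. Moreover,
$$\mathbb E[TM(Z)]-\mathbb E[Tw^*]=\mathbb E\big[(T-Q(b))(M(Z)-w^*)\big]\ge0.\tag{4}$$
Take $h^*(x,v)=\mathbb E[w^*\mid Z\text{ begins with }v]$, with value zero at sequences of probability zero. Induction gives $G=U=M=h^*$ at all sequences of positive probability. Thus $M(Z)=w^*$, and the cost is $V_\alpha(x)$.

(c) Fix a countable algebra that generates the Borel sets of $\mathcal X$. Let $h_1,h_2,\dots$ list the finite rational combinations of the functions $\mathbf 1\{x\in A,\ v=v_0\}$, where $A$ lies in this algebra. Write $\bar c(h)$ for the cost (3) averaged over $P_X$. Expectations below include $X$, and superscripts indicate the guide.

We first show that $\inf_j\bar c(h_j)=\mathbb EV_\alpha(X)$. For an integer $H$, the guide $h^*\mathbf 1\{|v|\le H\}$ has $G(Z)=h^*(X,Z_H)$, which equals $w^*$ when $T\le H$. Every guide $h$ supported on $\{|v|\le H\}$ therefore satisfies
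$$\mathbb E|G^h(Z)-w^*|\le\mathbb P(T>H)+2\,\mathbb E\sum_{t\le\min(T,H)}|h-h^*|(X,Z_t).$$
The last expectation is an $L^1$ norm for a finite measure, and the $h_j$ supported on $\{|v|\le H\}$ are dense for this norm. The left side thus tends to zero along some sequence of guides from our list. By Lemma 11(ii), so does $\mathbb E|M^h(Z)-w^*|$. Since $|M^h(Z)-w^*|\le1$ and $\mathbb ET<\infty$, the claim follows from (3) and (4).

Now sample one unsteered trace $Z^{(i)}$, of length $T_i$, at each calibration prompt. Let $H_n=n^{1/4}$, and choose $\hat h\in\{h_1,\dots,h_n\}$ to minimize
$$\frac1n\sum_{i=1}^n\min(T_i,H_n)\,M^h(Z^{(i)}).$$
The summands are independent and lie in $[0,H_n]$. By (3) and Hoeffding's maximal inequality,
$$\mathbb E\,\bar c(\hat h)\le\min_{j\le n}\bar c(h_j)+\mathbb E(T-H_n)_++H_n\sqrt{\frac{2\log(2n)}{n}}.\tag{5}$$
The right side tends to $\mathbb EV_\alpha(X)$. The left side is at least this value by (4), and validity follows from (b). $\square$

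**Remark 5** (Imperfect guides). Suppose that $T\le H$. For any $q\in[0,H]$, put $w=\mathbf 1\{T\le q\}$. Then (3) can be written as
$$c(x)=qb-\mathbb E(q-T)_++\mathbb E[(T-q)(M(Z)-w)].$$
Since $\mathbb E(q-T)_+\ge\int_0^b(q-Q(u))\,du$, Lemma 11(ii) gives
$$c(x)\le V_\alpha(x)+H\,\mathbb E\big|G(Z)-\mathbf 1\{T\le q\}\big|.$$
The loss on the right is observable on calibration traces. It is also convex in $h$, because $G(Z)$ is affine in $h$.

A weak guide already helps. For small $\lambda>0$, the guide $\lambda h$ causes no clipping, and its cost is $(1-\alpha)\mu+\lambda\operatorname{Cov}(T,G^h(Z))$. Any negative covariance therefore improves on the trivial router.

The same argument gives the exact cost in two neighboring problems.

**Corollary 6.** *Theorem 3 holds in the following variants, with Assumption 2 replaced by non-atomicity of $P_X$ and with the algorithm adjusted as in the proof.*

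*(i) Let $\mathcal Y$ be infinite and $\kappa\ge1$. Let validity mean that $\mathbb P(\hat Y\in B)\le\kappa\,\mathbb P(Y\in B)+\alpha$ for all $B\subseteq\mathcal Y$. Then the optimal cost is $\kappa\int_0^{(1-\alpha)/\kappa}Q(u)\,du$.*

*(ii) Let $|\mathcal Y|=d\ge2$, let $\ell$ be the 0–1 loss, and let $\epsilon<1$. If $\alpha'=\alpha d/(d-1)<1$, the optimal cost is $V_{\alpha'}(x)$.*

*Proof.* The proofs of (b) and (c) apply to every $b\in(0,1)$.

For (i), skip the expert with probability $\alpha$ and otherwise steer with $b=(1-\alpha)/\kappa$. A trace $z$ is then produced with probability $\kappa M(z)\mathbb P(Z=z)$, which gives validity and the cost. Conversely, take $B=\mathcal Y\setminus\{y_k\}$ in the guarantee for $p^{t,k}$. The argument for (2) gives $\rho_t\ge1-\alpha-\kappa(1-S_t)$. Summing the positive parts gives the stated integral.

For (ii), return a uniform random answer with probability $\alpha'$ and otherwise steer with $b=1-\alpha'$. The error probability is $\alpha'(1-1/d)=\alpha$. Conversely, sum the guarantees for $p^{t,k}$ over all $d$ answers, using Lemma 10. This gives
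$$1-\rho_t+d\rho_t\ge1-S_t+dS_t-d\alpha,$$
and hence $\rho_t\ge S_t-\alpha'$. $\square$

## 4 Conditional PAC efficiency with hidden reasoning

Under closed access, an algorithm can check that a run is unusually long only by paying for other runs. The resulting trade-off is governed by
$$\Psi_\alpha(x)=\mathbb E\Big[T\min\Big\{1,\frac{\alpha T}{\mu}\Big\}\Big].$$

The *audit algorithm* uses one number $m=m(x)\ge1$, which may be computed from the calibration data. Let $\Lambda=\lceil m/\alpha\rceil$.

1. Draw $\tau$ uniformly from $\{0,\dots,\Lambda-1\}$. Give a main run up to $\tau$ tokens, and return its answer if it finishes.
2. For $j=0,\dots,\tau-1$ in turn, independently with probability $1/m$, start a new run and give it up to $j$ tokens. The audit fails and stops as soon as such a run does not finish. A run given zero tokens counts as unfinished.
3. If the audit does not fail, return $\tilde f(x)$. Otherwise complete the main run and return its answer.

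**Theorem 7** (Optimal saving). *Consider closed access and prompts with $\mu(x)<\infty$.*

*(a) Under Assumption 2, for every expert and every $n$, every valid algorithm satisfies*
$$\mu(x)-c(x)\le210\,\Psi_\alpha(x)$$
*for $P_X$-almost every such $x$.*

*(b) For every $m\ge1$, the audit algorithm is valid and costs at most $1.2\,\mu(x)$. If $m\ge4\mu(x)$, then*
$$\mu(x)-c(x)\ge\frac{\mu(x)}{5m}\,\Psi_\alpha(x).$$

**Remark 8.** Calibration only needs to predict the mean length within a constant factor. Any $m\in[4\mu,8\mu]$ saves at least $\Psi_\alpha/40$, and a wrong prediction never affects validity. For a fixed length distribution and $\alpha\to0$, the optimal fractions saved have the following orders.

| Length distribution | Open access | Closed access |
|---|---|---|
| constant | $\alpha$ | $\alpha$ |
| nondegenerate geometric | $\alpha\log(1/\alpha)$ | $\alpha$ |
| $S_t=t^{-a}$, $a>2$ | $\alpha^{1-1/a}$ | $\alpha$ |
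| $S_t=t^{-a}$, $1<a<2$ | $\alpha^{1-1/a}$ | $\alpha^{a-1}$ |

Hiding the reasoning can therefore reduce the attainable saving by a power of $\alpha$.

*Proof of Theorem 7.* (a) We show that an algorithm can often abandon long runs only if it pays for many additional runs. Fix $x$ outside the null sets given by Lemma 10 for the countably many alterations below. We may assume that $c(x)<\infty$.

Let $s$ be the least integer with $W:=\sum_{t\le s}S_t\ge4\mu/5$. Put
$$\sigma=S_s,\qquad R=\mu-W=\mathbb E(T-s)_+\le W/4,\qquad \omega=W/\sigma .$$
Call a run a *candidate* if it receives at least $s$ tokens. Let $N$ be the number of candidates.

*Step 1: the cost of candidates.* Let $T_i$ be the length of run $i$. Let $A_i\le\infty$ be the number of tokens that this run would receive if it never finished, with the other runs and all other randomness unchanged. Then $A_i$ is independent of $T_i$, and the run actually receives $\min(T_i,A_i)$ tokens.

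The expected number of runs that receive a $t$-th token is therefore $S_tr_t$, where $r_t=\sum_i\mathbb P(A_i\ge t)$ is nonincreasing. In particular, $\mathbb EN=\sigma r_s$. The expected cost of tokens in positions $1,\dots,s$ is
$$\sum_{t\le s}S_tr_t\ge Wr_s=\omega\,\mathbb EN.\tag{6}$$

On $\{N\ge1\}$, let $J$ be the first run to receive its $s$-th token. The *extended execution* is the one in which run $J$ never finishes. Write $A=A_J\ge s$, and let $K$ be the number of other candidates in the extended execution.

The event $\{J=i\}$ is the intersection of $\{T_i\ge s\}$ with an event that does not depend on run $i$. Consequently, given $N\ge1$, the length $T_J$ is independent of $(A,K)$ and has the law of $T$ given $T\ge s$.

*Step 2: the constraint imposed by validity.* Fix a rational $\theta\in(0,1]$ and integers $L>s$ and $k\ge1$. Mark each run independently with probability $\theta$. Alter every marked run with $T_i\ge s$ so that it has length $L$ and answer $y_k$. The altered law of $(T,Y)$ is realized by an expert that repeats one token until it answers. By Lemma 10, the output then lies in $B_k$ with probability at least $\theta\sigma-\alpha$.

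Until an altered run finishes, the execution does not depend on $k$. Since the $B_k$ are disjoint, letting $k\to\infty$ gives
$$\mathbb P(\text{some altered run finishes})\ge\theta\sigma-\alpha.\tag{7}$$
This event requires that some candidate of the original execution be marked. Taking $\theta=1$ shows that $\mathbb P(N\ge1)\ge\sigma-\alpha$. Hence
$$\Delta:=\mathbb EN-\sigma+\alpha\ge\mathbb E(N-1)_+\ge0.\tag{8}$$

For general $\theta$, some original candidate is marked with probability at most $\theta\,\mathbb EN$. Within this event, suppose that $J$ is marked, that $A<L$, and that none of the $K$ other candidates of the extended execution is marked. The altered execution then coincides with the extended one, so no altered run finishes. Subtracting this case in (7) and letting $L\to\infty$ gives
$$\theta\sigma-\alpha\le\theta\,\mathbb EN-\theta\,\mathbb E\big[\mathbf 1_D(1-\theta)^K\big],\qquad D=\{N\ge1,\ A<\infty\}.$$

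For $u\ge0$, take $\theta=1/(2\lfloor u\rfloor+2)$. Then $(1-\theta)^K\ge1/2$ on $\{K\le u\}$. We also have $\mathbb P(D)\le\mathbb EN\le\sigma+\Delta$. Together these give
$$\mathbb P(D,\ K\le u)\le\min\{\sigma,\,4\alpha(u+1)\}+2\Delta.\tag{9}$$

*Step 3: the tokens saved on run $J$.* The expected cost of run $J$ beyond position $s$ is
$$\mathbb P(N\ge1)\frac R\sigma-\Gamma\ \ge\ R-\frac{\alpha R}{\sigma}-\Gamma,\qquad\Gamma=\mathbb E\big[(T_J-A)_+;\,N\ge1\big].\tag{10}$$
If $T_J>A$, then $D$ occurs and the original execution equals the extended one, so $K=N-1$. By (8), the part of $\Gamma$ on $\{K>2T_J/\omega\}$ is at most $\omega\Delta/2$.

On the remaining part, use $(T_J-A)_+\le(T_J-s)\mathbf 1_D$. The independence in Step 1 and the bound (9) show that this part is at most
$$\mathbb E\Big[(T-s)\Big(\min\Big\{\sigma,\frac{8\alpha T}{\omega}\Big\}+4\alpha+2\Delta\Big)\ \Big|\ T\ge s\Big]\le10\Psi_\alpha+\frac{4\alpha R}{\sigma}+\frac{\omega\Delta}{2}.$$
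Here we used $\sigma\omega=W\ge4\mu/5$ and $R\le W/4$.

Add (6) and (10), and substitute $\mathbb EN=\sigma-\alpha+\Delta$. The terms in $\Delta$ cancel, leaving
$$c(x)\ge\mu-\frac{\alpha(W+5R)}{\sigma}-10\Psi_\alpha .$$
Since $W+5R\le2\mu$ and $c(x)\ge0$, we obtain
$$\mu-c(x)\le2\mu\min\{1,\alpha/\sigma\}+10\Psi_\alpha.\tag{11}$$

Finally, the minimality of $s$ gives $\mathbb E[T;\,T\ge s]\ge\sum_{t\ge s}S_t>\mu/5$. Lengths below $\mu/(10\sigma)$ contribute at most $\mu/10$ to this expectation. Hence
$$\Psi_\alpha\ge\frac\mu{10}\min\Big\{1,\frac{\alpha}{10\sigma}\Big\}\ge\frac{\mu}{100}\min\Big\{1,\frac\alpha\sigma\Big\}.$$
Substituting into (11) proves (a).

(b) Given $\tau$, the audit passes with probability $\pi_\tau=\prod_{j<\tau}(1-S_{j+1}/m)$, independently of the main run. The probability of abandoning the main run telescopes:
$$\frac1\Lambda\sum_{\tau<\Lambda}S_{\tau+1}\pi_\tau=\frac m\Lambda\sum_{\tau<\Lambda}(\pi_\tau-\pi_{\tau+1})\le\frac m\Lambda\le\alpha .$$
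Coupling the output with the answer of the main run proves validity for every expert.

Let $W_j=\mathbb E\min(T,j)=\sum_{t\le j}S_t$. Then $1-\mu/m\le\pi_j\le e^{-W_j/m}$. The expected cost of an audit at $\tau$ is therefore
$$\sum_{j<\tau}\pi_jW_j/m\le\tau\min\{1/e,\ \mu/m\}.$$
Condition on the length $T$ of the main run, and put $a=\min(T,\Lambda)$. An audit occurs only if $\tau<a$. Its expected cost is at most $a^2/(2e\Lambda)\le T/(2e)$, which gives $c(x)\le1.2\,\mu$.

If $m\ge4\mu$, the conditional net saving is at least
$$\frac1\Lambda\sum_{\tau<a}\Big(\frac34(T-\tau)-\frac\tau4\Big)=\frac a\Lambda\Big(\frac{3T}4-\frac{a-1}2\Big)\ge\frac T4\min\Big\{1,\frac T\Lambda\Big\}.$$
In this case $m\ge4$, so $\Lambda\le5m/(4\alpha)$. It follows that $\min\{1,T/\Lambda\}\ge\frac{4\mu}{5m}\min\{1,\alpha T/\mu\}$. Taking expectations proves (b). $\square$

When the longest traces account for almost all of $\mu$, a constant-factor bound on the saving says little about the remaining cost. The next result covers this regime, including $\mu=\infty$.

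**Theorem 9** (No calibration). *There is a universal constant $C$ with the following property. For every $\gamma\in(0,1)$, some valid closed-access algorithm that uses no calibration data satisfies*
$$c(x)\le C\gamma^{-7}\,V_{(1-\gamma)\alpha}(x)$$
*for every expert and every prompt.*

*Proof.* Put $r=3/\gamma$ and $\beta=\alpha(1-1/r)$. Keep a main run of length $T_0$ and reference runs of lengths $T_1,T_2,\dots$. Each round has three steps.

1. Advance the main run by one token. Return its answer if it finishes.
2. Draw $j\ge1$ with probability $1/(j(j+1))$. Advance the $j$-th unfinished reference run, in order of index, by one token.
3. Return $\tilde f(x)$ if, for some $i$, at most $\beta i-r$ of the first $i$ reference runs are unfinished.

*Validity.* If the algorithm stops in step 3, every finished reference run is shorter than $T_0$. Thus $\beta i-D_i\ge r$ for some $i$, where $D_i=\#\{1\le j\le i:T_j\ge T_0\}$.

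Condition on $T_0$ and let $u=S_{T_0}$. If $\lambda=u/\beta>1$, then $\lambda^{\beta i-D_i}$ is a nonnegative supermartingale, because
$$\lambda^\beta(1-u+u/\lambda)\le\exp\{\beta(\log\lambda-\lambda+1)\}\le1 .$$
By Ville's inequality, the conditional probability of stopping in step 3 is at most $\min\{1,(\beta/u)^r\}$. Since $\mathbb P(S_{T_0}\le u)\le u$ for all $u$, the error probability is at most
$$\int_0^1\min\{1,(\beta/u)^r\}\,du\le\frac{\beta r}{r-1}=\alpha .$$

*Cost.* Let $\beta'=\alpha(1-2/r)$, $q=Q(1-\beta')$ and $W=\mathbb E\min(T,q)$. Call a run *long* if its length exceeds $q$, which has probability at most $\beta'$, and *short* otherwise. Let $\zeta$ be the round in which step 3 would stop the algorithm if the main run were ignored. It is independent of $T_0$, so
$$c(x)\le2\,\mathbb E\min(T_0,\zeta)\le2W+2\alpha\,\mathbb E\zeta .$$

Let $L_i$ count the long runs among the first $i$ reference runs, and let $\nu=\min\{i:L_i\le\beta i-r\}$. The rule in step 3 applies once all short runs with index at most $\nu$ have finished. Once the short runs before run $i$ have finished, that run, while unfinished, is advanced in each round with probability at least $(L_{i-1}+2)^{-2}$. Also, $T_i$ is independent of the pair $(L_{i-1},\mathbf 1\{\nu\ge i\})$. Therefore
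$$\mathbb E\zeta\le W\sum_{i\ge0}\mathbb E\big[(L_i+2)^2\,\mathbf 1\{\nu>i\}\big].$$

For $i\ge2r^2/\alpha$, the event $\nu>i$ implies $L_i\ge\beta'i+\alpha i/(2r)$. Bernstein's inequality bounds its probability by $e^{-\alpha i/(9r^2)}$. Moreover, $\mathbb E(L_i+2)^4\le C_1(1+\alpha i)^4$. By the Cauchy–Schwarz inequality, the sum is at most
$$C_2\sum_{i\ge0}(1+\alpha i)^2e^{-\alpha i/(18r^2)}\le C_3r^6/\alpha ,$$
with universal constants. Hence $c(x)\le C_4r^6W$. To finish, note that
$$V_{(1-\gamma)\alpha}\ge V_{\beta'}+\frac{\alpha q}{r}\ge\frac{V_{\beta'}+\beta'q}{r}=\frac Wr .\qquad\square$$

## 5 Conclusion

Under Assumption 2, a per-prompt guarantee forces an algorithm to consult the expert with probability at least $1-\alpha$, but it does not force the algorithm to pay for the longest traces. With next-token probabilities, the attainable saving is exactly the cost of the longest $\alpha$ fraction of traces. With hidden reasoning, it is $\Psi_\alpha$ up to constants. In both algorithms, calibration affects only the cost, and validity comes from the expert's own randomness at the prompt being answered.

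These results count expert calls. They do not measure latency or the cost of the guide, and they do not exploit known structure in the expert, such as a final majority vote. The convergence in Theorem 3(c) comes with no uniform rate, and the constants in Section 4 are not optimized. How closely a small learned guide can approach $V_\alpha$ on current models remains an empirical question.

## A Technical Lemmas

The first lemma adapts the indistinguishability argument of Zeng (2025). We alter the expert on a set of positive measure, because validity is required only almost everywhere.

**Lemma 10** (Calibration cannot exclude an alteration). *Let $P_X$ be non-atomic, let $p$ and $p'$ be experts, let $B\subseteq\mathcal Y$, and let $g:\mathcal X\to\mathbb R$ be measurable. Suppose that for every measurable $A\subseteq\mathcal X$, under the expert equal to $p'$ on $A$ and to $p$ elsewhere,*
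$$\mathbb P(\hat Y(x)\in B)\ge g(x)\quad\text{for almost every }x\in A.$$
*Then the same inequality holds for almost every $x\in\mathcal X$ when the algorithm is calibrated on $p$ and its test calls are answered by $p'$.*

*In particular, for a valid algorithm the conclusion holds with $B=B_k$ and $g(x)=\mathbb P_{p'_x}(Y=y_k)-\alpha$.*

*Proof.* Let $\phi(x)$ be the probability that $\hat Y(x)\in B$ with calibration from $p$ and test calls to $p'$. If the conclusion fails, then $\{\phi<g-\delta\}$ has positive measure for some $\delta>0$. By non-atomicity, it contains a set $A$ with $P_X(A)>0$ and $nP_X(A)<\delta$.

Change the expert to $p'$ on $A$. The calibration data change only if some $X_i$ lies in $A$. For every $x\in A$, the probability of $\hat Y(x)\in B$ under the changed expert is thus at most $\phi(x)+nP_X(A)<g(x)$. This contradicts the hypothesis.

For the last statement, note that $Y=y_k$ and $\ell(\hat Y,Y)\le\epsilon$ together imply $\hat Y\in B_k$. $\square$

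**Lemma 11** (Martingale weights). *Fix an expert, a prompt, a guide and $b\in(0,1)$. Define $G$ and $M$ as in Section 3.*

*(i) The process $M(Z_t)$ is a martingale with values in $[0,1]$, and $\mathbb EM(Z)=b$. A steered trace ends almost surely, and it equals $z$ with probability $\mathbb P(Z=z)M(z)/b$.*

*(ii) If $\mu<\infty$, then every random variable $w\in[0,1]$ satisfies*
$$\mathbb E|M(Z)-w|\le\mathbb E|G(Z)-w|.$$

*Proof.* (i) In each case of (1), we have $M(va)\in[0,1]$ and $\sum_ap(a\mid v)M(va)=M(v)$. Since $T<\infty$ almost surely, bounded convergence gives $\mathbb EM(Z)=b$. A steered trace never visits a prefix of weight zero, and its transition probabilities telescope to $\mathbb P(Z=z)M(z)/b$. These probabilities sum to one.

(ii) For fixed $v$, the differences $M(va)-U(va)$ all have the same sign. Hence
$$\sum_ap(a\mid v)|M(va)-U(va)|=|M(v)-\bar U(v)|\le|M(v)-U(v)|+|U(v)-\bar U(v)|.\tag{12}$$
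Let $d_0(u)=(-u)_+$ and $d_1(u)=(u-1)_+$. Then $U=G+d_0(G)-d_1(G)$, and $d=d_0+d_1$ is the distance to $[0,1]$.

The process $G(Z_t)$ is a martingale. By Jensen's inequality, both $d_0(G)$ and $d_1(G)$ have nonnegative conditional increments. The quantity $\bar U(v)-U(v)$ is the difference of these two increments, so
$$|\bar U(v)-U(v)|\le\sum_ap(a\mid v)\,d(G(va))-d(G(v)).$$
Substitute this into (12). Since $M(\emptyset)=U(\emptyset)$ and $d(G(\emptyset))=0$, induction gives
$$\mathbb E|M(Z_t)-U(Z_t)|\le\mathbb E\,d(G(Z_t)).$$
We have $|G(Z_t)|\le1+2\|h\|_\infty T$, so dominated convergence allows us to replace $Z_t$ by $Z$. Finally, $d(G)+|U-w|=|G-w|$ for every $w\in[0,1]$. The triangle inequality completes the proof. $\square$
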